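# Consistency of Least Squares Beyond the Entropy Condition

Claude

*Autonomous unpublished manuscript*

Let $\mathcal G$ be a pointwise separable class of square integrable regression functions. We determine when all approximate least squares estimators over $\mathcal G$ are $L^2$-consistent for every true function in $\mathcal G$, every centred error law with finite variance, and every design whose density with respect to a given law is bounded away from zero and infinity. The values available at each design point must split into blocks of equal width, with gaps at least that wide. The class must interpolate freely inside the blocks, and the choice of blocks must have small entropy and identify the function. These conditions are also sufficient, and they give almost sure convergence even for heteroscedastic errors. Blocks of width zero cover van de Geer's consistency theorem. Wider blocks give classes that violate the entropy condition and overfit, but are consistent nevertheless.

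*Mathematics Subject Classification:* 62G08, 62G20, 60F15.
*Keywords and phrases:* consistency, entropy, interpolation, least squares, overfitting.

## 1. Introduction and summary of results

We observe independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=g_0(X)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\qquad \mathbb E\epsilon^2<\infty. \tag{1.1}$$
The law of $X\in\mathbb R^d$ is called the *design*, and is $H$ unless stated otherwise. The unknown $g_0$ belongs to a class $\mathcal G$ of Borel functions with finite $L^2(H)$-norm $\|\cdot\|$. We ask for which classes least squares recovers $g_0$ in this norm.

VAN DE GEER (1986, Theorem 1.2) proved strong consistency, for errors independent of $X$, under two conditions on $\mathcal F=\{g/(1+\|g\|):g\in\mathcal G\}$: it is uniformly square integrable, and its truncations have empirical entropy $o_P(n)$. The closest later work is VAN DE GEER AND WEGKAMP (1996). They showed that entropy conditions are necessary as well as sufficient when convergence in the *empirical* norm is required. For the norm $\|\cdot\|$, MENDELSON (2015) replaced boundedness by a small-ball assumption, and HAN AND WELLNER (2019) and KUCHIBHOTLA AND PATRA (2022) obtained rates under heavy-tailed errors. All these sufficient conditions work by preventing the class from fitting the noise.

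Such a restriction need not be necessary. It is known that risk minimization can succeed without uniform convergence (see SHALEV-SHWARTZ ET AL. (2010)), and that specially chosen estimators can absorb the noise in narrow spikes (see HAAS ET AL. (2023)). We give a criterion that includes the classes on which *every* least squares estimator overfits and still converges. The proofs are in Section 2. Section 3 contains applications, which are verified in the Appendix.

Write $P_n$ for averages over the first $n$ observations, $\|\cdot\|_n$ for the corresponding $L^2$-norm, and $H_n$ for the empirical law of $X_1,\dots,X_n$. A *least squares sequence* is a sequence $\hat g_n\in\mathcal G$ with
$$\|Y-\hat g_n\|_n^2-\inf_{g\in\mathcal G}\|Y-g\|_n^2\to0. \tag{1.2}$$
Least squares is *strongly consistent* if, with probability one, every least squares sequence satisfies $\|\hat g_n-g_0\|\to0$. It is *weakly consistent* if $\|\hat g_n-g_0\|\to0$ in probability for all measurable estimators for which the difference in (1.2) is bounded by constants tending to zero.

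To settle measurability, we assume throughout that $\mathcal G$ is *separable*: it has a countable subclass $\mathcal G_0$ such that each member of $\mathcal G$ is the pointwise limit of a sequence in $\mathcal G_0$.

Let $N_s(\delta,H_n,\mathcal U)$ be the $\delta$-covering number of a class $\mathcal U$ in $L^s(H_n)$, with centres in $\mathcal U$. We say that $\mathcal U$ satisfies the *local entropy condition* if
$$\frac1n\log N_1\big(\delta,H_n,\{u\in\mathcal U:\|u\|_n\le R\}\big)\to0\quad\text{in outer probability, for all }\delta,R>0. \tag{1.3}$$

Next we describe how a class can fit noise. Let $\rho(t,A)$ be the distance from $t\in\mathbb R$ to $A\subset\mathbb R$. A *field* $F$ assigns to each $x\in\mathbb R^d$ a nonempty closed set $F(x)\subset\mathbb R$, such that $\rho(t,F(\cdot))$ is Borel and in $L^2(H)$ for each $t$. For a class $\mathcal B$, let $\mathcal B[x_1,\dots,x_n]$ be the closure in $\mathbb R^n$ of $\{(g(x_1),\dots,g(x_n)):g\in\mathcal B\}$. We say that $\mathcal B$ *interpolates* $F$ if, for every $n$,
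$$F(x_1)\times\dots\times F(x_n)\subset\mathcal B[x_1,\dots,x_n]\qquad H^n\text{-almost everywhere}. \tag{1.4}$$
This is a set-valued form of the shattering used by TALAGRAND (1987).

A *block system* is a family of fields $F_g$, $g\in\mathcal G$, with $g(x)\in F_g(x)$, such that for all $g,h\in\mathcal G$ and all $x$,
$$F_g(x)=F_h(x)\quad\text{or}\quad \operatorname{diam}F_g(x)=\operatorname{diam}F_h(x)\le\operatorname{dist}\big(F_g(x),F_h(x)\big). \tag{1.5}$$
Thus the blocks at $x$ have a common width $w(x)\in[0,\infty]$, and there is only one block if $w(x)=\infty$. Given $g_0$, let $g^*(x)$ be the point of $F_g(x)$ nearest to $g_0(x)$. The function $g^*$ records only which blocks $g$ passes through. For the *trivial system* $F_g(x)=\{g(x)\}$ we have $g^*=g$. Our conditions are as follows.

**(C1) Interpolation.** $\mathcal G$ interpolates $F_{g_0}$.

**(C2) Entropy.** $\{g^*-g_0:g\in\mathcal G\}$ satisfies the local entropy condition.

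**(C3) Identification.** For no $\delta>0$ does $\{g^*:g\in\mathcal G,\ \|g-g_0\|>\delta\}$ interpolate the one-point field $\{g_0\}$.

PROPOSITION 1.1 *Let $\mathcal G$ be separable and $g_0\in\mathcal G$. If some block system satisfies (C1)–(C3), then least squares is strongly consistent at $g_0$ for all errors obeying (1.1).*

The hypotheses of van de Geer's theorem imply (C1)–(C3) for the trivial system (Lemma 3.1). Our main result is that block systems account for all classes on which least squares is consistent throughout the model. Call a design $H'$ *comparable* if $cH\le H'\le CH$ for some $0<c\le C<\infty$.

THEOREM 1.2 *For a separable class $\mathcal G$ the following are equivalent.*

*(a) Least squares is weakly consistent for every $g_0\in\mathcal G$, every comparable design, and all centred errors with finite variance that are independent of $X$.*

*(b) Least squares is strongly consistent for every $g_0\in\mathcal G$, every comparable design, and all errors obeying (1.1).*

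*(c) There is a block system that satisfies (C1)–(C3) for every $g_0\in\mathcal G$.*

*If $\mathcal G$ is convex, these are also equivalent to:*

*(d) Under the single design $H$, least squares is weakly consistent for every $g_0\in\mathcal G$ and all errors obeying (1.1).*

No envelope, uniform integrability or small-ball assumption is made. Nontrivial blocks occur even for bounded convex classes (Lemma 3.2). The required ratio of gap to width in (1.5) is exact (Lemma 3.3).

The necessity statements use the quantifiers shown, including the error $\epsilon=0$, and they refer to approximate minimizers as in (1.2). We do not claim necessity for one fixed law of $(X,Y)$, or for exact minimizers alone. Sufficiency does cover exact minimizers whenever they exist.

## 2. Technical tools and proofs

We begin with three observations. First, $\mathcal G[x_1,\dots,x_n]=\mathcal G_0[x_1,\dots,x_n]$. For countable $\mathcal B$, the set on which (1.4) holds is Borel, as one sees by comparing distances from rational vectors.

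Second, let $\pi(t,A)$ be the point of a closed set $A$ nearest to $t$, the smaller one in case of a tie. If $F$ is a field and $\zeta$ is standard normal and independent of $X$, then
$$S=\pi(\zeta,F(X)) \tag{2.1}$$
is square integrable, and its conditional law given $X=x$ has support $F(x)$.

Third, in any block system,
$$g_j(x)\to g(x)\ \text{ and }\ w(x)>0\quad\Longrightarrow\quad F_{g_j}(x)=F_g(x)\text{ for all large }j. \tag{2.2}$$
So pointwise convergence $g_j\to g$ implies $g_j^*\to g^*$, and the class in (C2) is separable. By Fatou's lemma, one may also restrict $g$ to $\mathcal G_0$ in (C3).

The first lemma is the covering argument of VAN DE GEER AND WEGKAMP (1996), with a subadditivity step that gives almost sure convergence.

LEMMA 2.1 *Let $\mathcal U\ni0$ be separable and satisfy (1.3). To each $u\in\mathcal U$ attach a Borel function $\tilde u$, with $|\tilde u|\le2|u|$ and $|\tilde u-\tilde v|\le2|u-v|$ pointwise. Let $(X_i,\xi_i)$ be i.i.d. with $\mathbb E(\xi\mid X)=0$ and $\mathbb E\xi^2<\infty$. Then for every $R$,*
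$$\sup\{|P_n(\xi\tilde u)|:u\in\mathcal U,\ \|u\|_n\le R\}\to0\quad\text{almost surely}.$$

PROOF: Let $\xi'$ be $\xi1\{|\xi|\le M\}$ minus its conditional mean given $X$. Replacing $\xi$ by $\xi'$ changes the supremum by at most $2R\|\xi-\xi'\|_n$, and $\mathbb E(\xi-\xi')^2\to0$ as $M\to\infty$. Passing to a $\delta$-covering set in $L^1(H_n)$ then changes it by at most $4M\delta$. For each centre $u$, Hoeffding's inequality gives
$$\mathbb P\big(|P_n(\xi'\tilde u)|>\eta\mid X_1,\dots,X_n\big)\le2\exp\big(-n\eta^2/(32M^2R^2)\big).$$
A union bound and (1.3) give convergence in probability.

For $\lambda>0$ put $U_n=\sup_{u\in\mathcal U}P_n(\xi\tilde u-\lambda u^2)$. Then $0\le U_n\le\|\xi\|_n^2/\lambda$, and only functions with $\|u\|_n\le2\|\xi\|_n/\lambda$ contribute. So $U_n\to0$ in probability and, by uniform integrability, in mean. Splitting the sample into groups of size $m$ and using the strong law gives $\limsup U_n\le\mathbb EU_m$ almost surely. Hence $U_n\to0$ almost surely. Finally, $P_n(\xi\tilde u)\le U_n+\lambda R^2$ when $\|u\|_n\le R$. Let $\lambda\downarrow0$, and repeat the argument with $-\xi$. □

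The next lemma extracts an interpolated field from a sequence of fits. Taking a joint limit law of data and fitted values is the method of Young measures. MCGOFF AND NOBEL (2020) use joinings in a related way to study risk minimization.

LEMMA 2.2 *Let $W_i$ be i.i.d. random vectors having $X_i$ as a component, under a comparable design. Let $\mathcal B_1,\mathcal B_2,\dots$ be countable classes of Borel functions. With probability one, the following holds for all $n_j\to\infty$ and all functions $g_j$ with $\sup_j\|g_j\|_{n_j}<\infty$.*

*The empirical laws $\nu_j$ of $(W_i,g_j(X_i))$, $i\le n_j$, converge weakly along a subsequence to the law $\nu$ of a pair $(W,T)$, where $W$ is distributed as $W_1$ and $\mathbb ET^2<\infty$. The support $F(x)$ of the conditional law of $T$ given $X=x$ is a field. It is interpolated by each $\mathcal B_m$ that contains all but finitely many $g_j$.*

PROOF: Append to $W$ the countably many coordinates $b(X)$, $b\in\bigcup_m\mathcal B_m$. The enlarged variable lies in a Polish space, so its empirical laws converge weakly almost surely. If $\|g_j\|_{n_j}\le R$, the $\nu_j$ are therefore tight. Pass to a convergent subsequence. Its limit has $\mathbb ET^2\le R^2$, so $F$ is a field.

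Fix $k$ and $\mathcal B_m=\{b_1,b_2,\dots\}$. For $x\in(\mathbb R^d)^k$ and $t\in\mathbb R^k$ put
$$\Delta_r(x,t)=1\wedge\min_{l\le r}\max_{i\le k}|b_l(x_i)-t_i|,\qquad\Delta=\inf_r\Delta_r.$$
These functions are Lipschitz in $t$. By Dini's theorem,
$$e_{r,M}(x)=\sup_{t\in[-M,M]^k}(\Delta_r-\Delta)(x,t)\downarrow0\qquad(r\to\infty).$$
Write $H'$ for the design. The strong law for $U$-statistics with bounded kernels (HOEFFDING (1963)) gives $\int e_{r,M}\,dH_n^k\to\int e_{r,M}\,dH'^k$ almost surely, simultaneously for all integers $m,k,r,M$. The exceptional null set does not depend on $(n_j,g_j)$.

If $g_j\in\mathcal B_m$, then $\Delta=0$ holds $\nu_j^k$-almost everywhere. Therefore
$$\int\Delta_r\,d\nu_j^k\le\int e_{r,M}\,dH_{n_j}^k+kR^2/M^2.$$
Since $\Delta_r$ is bounded and continuous in the enlarged variables, we obtain
$$\int\Delta\,d\nu^k\le\int\Delta_r\,d\nu^k\le\int e_{r,M}\,dH'^k+kR^2/M^2.$$
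Let $r\to\infty$ and then $M\to\infty$. It follows that, for almost every $x$, the product of the conditional laws of $T$ at $x_1,\dots,x_k$ is carried by the closed set $\mathcal B_m[x]$. The support of this product is $\prod_iF(x_i)$. □

We deduce a local version of the criterion of TALAGRAND (1987).

LEMMA 2.3 *A separable class $\mathcal U\ni0$ satisfies (1.3) if and only if every field it interpolates is almost everywhere a single point. In particular, (1.3) holds either for all comparable designs or for none.*

PROOF: Assume (1.3), and let $\mathcal U$ interpolate $F$. Attach variables $S_i$ to the sample as in (2.1), and put $\xi=S-\mathbb E(S\mid X)$. Almost surely there are $u_n\in\mathcal U$ with $\max_{i\le n}|u_n(X_i)-S_i|\le1/n$. Then $\|u_n\|_n$ is bounded and $P_n(\xi u_n)\to\mathbb E\operatorname{Var}(S\mid X)$. This limit is zero by Lemma 2.1, so $F$ is almost everywhere a point.

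For the converse, let $\mathcal U_0\ni0$ be a countable subclass as in the definition of separability. With independent standard normal $\zeta_i$, put
$$\Gamma_n=\sup\{P_n(\zeta u):u\in\mathcal U_0,\ \|u\|_n\le R+1\}.$$
Apply Lemma 2.2 with $W=(X,\zeta)$. At a sample sequence with $\limsup\Gamma_n>0$, it would produce a limit with $\mathbb E\zeta T>0$. The uniform integrability needed here follows from $P_n|\zeta u|^{4/3}\le(P_n\zeta^4)^{1/3}\|u\|_n^{4/3}$. But by hypothesis $T$ is a function of $X$, so $\mathbb E\zeta T=0$. Thus $\Gamma_n\to0$ almost surely. Since $\Gamma_n\le(R+1)\|\zeta\|_n$, also $\mathbb E\Gamma_n\to0$.

Sudakov's inequality (LEDOUX AND TALAGRAND (1991), Theorem 3.18) shows that any $N$ members of $\{u\in\mathcal U:\|u\|_n\le R\}$ at mutual $\|\cdot\|_n$-distance at least $\delta$ satisfy
$$\delta\sqrt{n^{-1}\log N}\le K\,\mathbb E(\Gamma_n\mid X_1,\dots,X_n),$$
with $K$ universal. This gives (1.3). Finally, comparable designs have the same fields and the same null sets. □

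The geometry in (1.5) comes from two facts about subsets of the real line. The first is used for sufficiency.

LEMMA 2.4 *Let $A,B$ be closed sets that are equal, or have the same finite diameter $w$ and are at least $w$ apart. Let $t\in A$ and $u=\pi(t,B)-t$. Put $s=0$ if $A=B$, and $s=\min B-\min A$ otherwise. Then for every real $e$,*
$$\rho^2(t+e,B)-\rho^2(t+e,A)\ge-2se+u^2\,1\{ue\ge0\}.$$

PROOF: By reflection and translation we may assume $s>0$ and $\min A=0$. Then $s\ge2w$, $0\le t\le w$ and $u>0$. The function
$$\psi(y)=\rho^2(y,B)-\rho^2(y,A)+2s(y-t)$$
is locally Lipschitz, with derivative $2(\pi(y,A)-\pi(y,B)+s)$ almost everywhere. For $y\le s$ we have $\pi(y,B)=s$ and $\pi(y,A)\ge0$. For $y\ge s$ we have $\pi(y,A)=w$ and $\pi(y,B)\le s+w$. So $\psi$ is nondecreasing. It equals $s(s-2t)\ge0$ for $y\le0$, and $\psi(t)=u^2$. □

For nonempty closed sets $A,B$ and $t\in A$, say that $(t,A)$ *dominates* $B$ if, for some real $\lambda$,
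$$\rho^2(y,B)-\rho^2(y,A)\ge\lambda(y-t)\qquad\text{for all }y. \tag{2.3}$$
The second fact is that mutual domination forces the block geometry.

LEMMA 2.5 *Let $Z$ be the closure of $\{t_1,t_2,\dots\}\subset\mathbb R$, and let $A_j$ be closed sets with $t_j\in A_j\subset Z$. Suppose that $(t_j,A_j)$ dominates $A_k$ for all $j,k$. Then $Z$ has a partition into closed blocks such that:*

*(i) $A_j$ is the block containing $t_j$;*

*(ii) distinct blocks have the same finite diameter and are at least that far apart;*

*(iii) any closed $B\subset Z$ dominated by all the $(t_j,A_j)$ lies in one block.*

PROOF: *Unbounded case.* Suppose some $A_j$ is unbounded, say above. Then every $A_k$ is unbounded above, since otherwise $\rho^2(y,A_j)-\rho^2(y,A_k)\sim-y^2$ as $y\to\infty$ in $A_j$.

Note that if $t\in B$ in (2.3), the left side is $O((y-t)^2)$, so $\lambda=0$ and $B\subset A$. Now let $t_k\le t_j$. For $y\in A_k$, domination gives $-\rho^2(y,A_j)\ge\lambda(y-t_j)$. Large $y$ shows that $\lambda\le0$, and then $y=t_k$ shows that $t_k\in A_j$. By the preceding note, $A_j\subset A_k$. Hence $t_j\in A_k$, and so $A_k\subset A_j$. All the $A_j$ therefore equal $Z$, which is the only block.

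*Bounded case.* Let $(t,A)$ dominate $B$, where $A$ has minimum $a$ and maximum $a'$. As above, $B$ is bounded, with minimum $b$ and maximum $b'$. The left side of (2.3) equals $(b-a)(a+b-2y)$ near $-\infty$ and $(b'-a')(a'+b'-2y)$ near $+\infty$. Comparing slopes gives
$$-2(b-a)\le\lambda\le-2(b'-a').$$
So $\operatorname{diam}B\le\operatorname{diam}A$. If the diameters are equal, then $\lambda=-2s$ with $s=b-a$, and (2.3) yields
$$s=0\Rightarrow B\subset A,\qquad s>0\Rightarrow t\le a+s/2,\qquad s<0\Rightarrow t\ge a'+s/2. \tag{2.4}$$
In particular all the $A_j$ have the same diameter $w$. If $w=0$, the partition into points has the required properties.

Let $w>0$. If $A_j\ne A_k$, their minima differ by (2.4). Relabel and translate so that $\min A_j=0$ and $\min A_k=s>0$. Applying (2.4) in both directions gives
$$t_j\le s/2,\qquad t_k\ge w+s/2. \tag{2.5}$$
Thus $|t_j-t_k|<w$ implies $A_j=A_k$. Each $z\in Z$ is therefore a limit of points $t_l$ whose sets $A_l$ all equal one set $A(z)\ni z$. By passing to the limit, (2.5) also holds for the pairs $(z,A(z))$.

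In (2.5), each point lies outside the other's set. So $z\in A_j$ implies $A(z)=A_j$, and the distinct $A_j$ partition $Z$. Taking $z=\max A_j=w$ in the first inequality gives $s\ge2w$. This proves (i) and (ii).

A set $B$ as in (iii) has diameter at most $w$. If it met two blocks, then after translation $B=\{w,2w\}$ and the left block has extremes $0$ and $w$. By (2.4), every $t_l$ in that block would be at most $w/2$. This is impossible, because $w$ is a limit of such points. □

PROOF OF PROPOSITION 1.1: For $u=g^*-g_0$, let $\tilde u(x)$ be the shift $s$ of Lemma 2.4 with $A=F_{g_0}(x)$ and $B=F_g(x)$. If $z,z'$ lie in distinct blocks, the minima of these blocks differ by at most $|z-z'|+w\le2|z-z'|$. So $u\mapsto\tilde u$ satisfies the assumptions of Lemma 2.1. So do the maps $u\mapsto u^+$ and $u\mapsto u^-$.

The null sets discarded below do not depend on the estimator. Let $\hat g_n$ be any least squares sequence, and put $u_n=\hat g_n^*-g_0$. Then
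$$\|u_n\|_n\le\|\hat g_n-g_0\|_n\le2\|\epsilon\|_n+o(1),$$
so eventually $\|u_n\|_n\le R$ for a constant $R$. By (C1),
$$P_n\rho^2(Y,F_{\hat g_n}(X))\le\|Y-\hat g_n\|_n^2\le P_n\rho^2(Y,F_{g_0}(X))+o(1).$$
Lemmas 2.4 and 2.1 now give
$$P_n\big(u_n^2\,1\{u_n\epsilon\ge0\}\big)\le2P_n(\epsilon\tilde u_n)+o(1)\to0.$$
By the Cauchy–Schwarz inequality, $P_n\big(u_n^+1\{\epsilon\ge0\}+u_n^-1\{\epsilon\le0\}\big)\to0$.

Lemma 2.1 lets us replace these two indicators by their conditional means given $X$. The smaller of these means, $p(X)$, is almost surely positive because $\mathbb E(\epsilon\mid X)=0$. Thus $P_n(p|u_n|)\to0$. For each $c>0$,
$$P_n|u_n|\le c^{-1}P_n(p|u_n|)+R\,H_n(p<c)^{1/2}.$$
Letting $n\to\infty$ and then $c\downarrow0$ gives $P_n|u_n|\to0$.

Fix a rational $\delta>0$. By (C3) there is a $k$ for which
$$\gamma=\mathbb E\Big(1\wedge\inf_{\|g-g_0\|>\delta}\sum_{i\le k}|g^*(X_i)-g_0(X_i)|\Big)>0. \tag{2.6}$$
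Splitting the sample into groups of size $k$, we get almost surely
$$\liminf_n\inf_{\|g-g_0\|>\delta}P_n|g^*-g_0|\ge\gamma/k.$$
Hence $\|\hat g_n-g_0\|\le\delta$ for all large $n$. □

PROOF OF THEOREM 1.2: Conditions (C1) and (C3) are unchanged when $H$ is replaced by a comparable design. By Lemma 2.3, so is (C2). Thus (c) implies (b) by Proposition 1.1, and (b) implies (a) and (d).

Now assume either (a), or (d) with $\mathcal G$ convex. Let $\mathcal Q$ be the family of laws of $(X,\epsilon)$ allowed in that assumption. For $Q\in\mathcal Q$ put
$$L_Q(g,F)=\mathbb E_Q\,\rho^2\big(g(X)+\epsilon,F(X)\big),\qquad\Lambda_Q(g)=\inf\{L_Q(g,F):\mathcal G\text{ interpolates }F\}.$$
As functions of $g$, both $L_Q(g,F)^{1/2}$ and $\Lambda_Q(g)^{1/2}$ are Lipschitz for $\|\cdot\|$, with a constant $C_Q$ depending only on the design.

Enumerate $\mathcal G_0$. For $g\in\mathcal G_0$, say that $F$ is *interpolated at $g$* if it is interpolated by each of the classes $\mathcal B_m=\{h\in\mathcal G_0:\|h-g\|<1/m\}$.

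*Step 1. For $g\in\mathcal G_0$ and $Q\in\mathcal Q$, there is a field $F_g^Q$ that contains $g$, is interpolated at $g$, and attains $\Lambda_Q(g)$.*

Generate data from $Q$ with true function $g$. Let $\hat g_n$ be the first member of $\mathcal G_0$ for which the difference in (1.2) is below $1/n$. By (1.4) and the strong law, $\limsup\|Y-\hat g_n\|_n^2\le\Lambda_Q(g)$ almost surely. By weak consistency, $\|\hat g_n-g\|\to0$ almost surely along a subsequence. Lemma 2.2 with $W=(X,Y)$ gives a field $F$ interpolated at $g$, with
$$L_Q(g,F)\le\mathbb E(Y-T)^2\le\Lambda_Q(g).$$

It remains to show that $F_g^Q=F\cup\{g\}$ is also interpolated at $g$. Split a tuple of design points into two parts $x'$ and $x''$. For almost every $x'$ and each $t\in\prod_iF(x_i')$, there are $h_j\in\mathcal G_0$ with $\|h_j-g\|<2^{-j}$ whose values at $x'$ tend to $t$. These $h_j$ converge to $g$ almost everywhere. So $(t,g(x''))\in\mathcal B_m[x',x'']$ for almost every $x''$. Let $t$ run through a countable dense subset of the product, apply Fubini's theorem, and do this for each of the finitely many splittings.

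*Step 2. One field is optimal for all $Q$ at once.*

Let $F_g$ be the field of Step 1 for the design $H$ and independent standard normal errors. It is maximal: if $\mathcal G$ interpolates $F'\supset F_g$, then $F'=F_g$ almost everywhere. Indeed, the normal law charges every interval, so a strictly larger field would have strictly smaller risk. We claim that
$$L_Q(g,F_g)=\Lambda_Q(g)\qquad\text{for every }Q\in\mathcal Q. \tag{2.7}$$
The idea is to reproduce $F_g$ on half of the sample, and then to use consistency *at the fitted function* to fit the other half optimally.

Generate data from $Q$ with true function $g$. Attach to observation $i$ an independent fair coin $\beta_i\in\{0,1\}$ and a variable $S_i=\pi(\zeta_i,F_g(X_i))$, with $\zeta_i$ standard normal and independent of everything else. Let $I_n=\{i\le n:\beta_i=1\}$ and $J_n=\{i\le n:\beta_i=0\}$. Let $h_n$ be the first member of $\mathcal G_0$ with
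$$\|h_n-g\|<1/n,\qquad|h_n(X_i)-S_i|<1/n\quad(i\in I_n).$$
It exists almost surely, because $F_g$ is interpolated at $g$.

Since $\mathcal G_0$ is countable, almost surely the sample satisfies (1.4) for all the fields $F_h^Q$, $h\in\mathcal G_0$, simultaneously. The field $F_{h_n}^Q$ contains $h_n$. So there is an $h_n'\in\mathcal G_0$ with
$$|h_n'(X_i)-h_n(X_i)|<1/n\quad(i\in I_n),\qquad\big|h_n'(X_i)-\pi\big(Y_i,F_{h_n}^Q(X_i)\big)\big|<1/n\quad(i\in J_n).$$
Put $M_n=n^{-1}\sum_{i\in J_n}\rho^2(Y_i,F_{h_n}^Q(X_i))$. Given the coins, $h_n$ is independent of the observations indexed by $J_n$. Together with the Lipschitz property, this gives
$$\mathbb EM_n\le\tfrac12\big(\Lambda_Q(g)^{1/2}+2C_Q/n\big)^2.$$
By Fatou's lemma, $\liminf M_n\le\Lambda_Q(g)/2$ with positive probability.

Choose such an outcome at which Lemma 2.2 holds for $W=(X,Y,\beta,S)$ and the class $\mathcal G_0$, and at which $\|Y\|_n$ and $\|S\|_n$ are bounded. Along a subsequence attaining $\liminf M_n$, the norms $\|h_n'\|_n$ are bounded. The lemma gives a limit $(W,T)$, with a field $F'$ interpolated by $\mathcal G$, such that
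$$\mathbb E\,\beta(T-S)^2=0,\qquad\mathbb E(1-\beta)(Y-T)^2\le\Lambda_Q(g)/2.$$
The coin $\beta$ is independent of $(X,Y,S)$. So the first relation gives $F'\supset F_g$, and the second gives $L_Q(g,F')\le\Lambda_Q(g)$. By maximality $F'=F_g$ almost everywhere, which proves (2.7).

*Step 3. If $\mathcal G$ interpolates $F$ and $g\in\mathcal G_0$, then $(g(x),F_g(x))$ dominates $F(x)$ for almost every $x$.*

Put $\varphi_x(y)=\rho^2(y,F(x))-\rho^2(y,F_g(x))$. Let $\epsilon'$ be centred and independent of $X$, with the two values $a$ and $-b$, where $a,b>0$. The function $\phi(x)=\mathbb E\varphi_x(g(x)+\epsilon')$ is $H$-integrable. We show that $\int_D\phi\,dH\ge0$ for every Borel set $D$.

Under (a), apply (2.7) with error $\epsilon'$ and design density proportional to $1_D+\theta$, and let $\theta\downarrow0$.

Under (d), take the design $H$ and the error $1_D(X)\epsilon'$. By convexity, $\mathcal G$ interpolates the closure $F_\theta$ of $(1-\theta)F_g+\theta F$ for $0<\theta<1$. We have
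$$\rho^2(y,F_\theta)\le(1-\theta)\rho^2(y,F_g)+\theta\rho^2(y,F),\qquad\rho(g,F_\theta)\le\theta\rho(g,F).$$
Use the first bound on $D$ and the second off $D$. Then (2.7) gives
$$0\le\theta\int_D\phi\,dH+\theta^2\|\rho(g,F)\|^2.$$
Divide by $\theta$ and let $\theta\downarrow0$.

In both cases $\phi\ge0$ almost everywhere. Taking rational $a,b$ and using continuity, we find that for almost every $x$,
$$\frac{\varphi_x(g(x)+a)}a\ge-\frac{\varphi_x(g(x)-b)}b\qquad\text{for all }a,b>0.$$
Any $\lambda$ between the supremum of the right side and the infimum of the left side satisfies (2.3).

*Step 4. Construction of the block system.*

Let $Z(x)=\mathcal G[x]$ be the closure of $\{g(x):g\in\mathcal G_0\}$. By Step 3 and (1.4) with $n=1$, Lemma 2.5 applies to the pairs $(g(x),F_g(x))$, $g\in\mathcal G_0$, for all $x$ outside one Borel null set. For such $x$ and any $g\in\mathcal G$, let $F_g(x)$ be the block of $Z(x)$ containing $g(x)$. On the null set, redefine $F_g(x)=\{g(x)\}$.

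Then (1.5) holds, and measurability of each $F_g$ follows from (2.2). Moreover, by Step 3 and Lemma 2.5(iii),
$$\text{every field interpolated by }\mathcal G\text{ lies, for almost every }x,\text{ in one block of }Z(x). \tag{2.8}$$

*Step 5. Verification of the conditions.*

Fix $g_0\in\mathcal G$. Outside one null set, $\prod_iF_g(x_i)\subset\mathcal G[x_1,\dots,x_n]$ for all $g\in\mathcal G_0$. By (2.2) this extends to all $g\in\mathcal G$, which gives (C1).

The same inclusion shows that a field interpolated by $\{g^*:g\in\mathcal G\}$ is interpolated by $\mathcal G$. By (2.8), it lies in one block. It also lies in the closure of $\{g^*(x):g\in\mathcal G\}$, which has at most one point in each block. So it is almost everywhere a point, and Lemma 2.3 gives (C2).

Suppose (C3) fails for some $\delta$. Then $\{g^*:g\in\mathcal G_0,\ \|g-g_0\|>\delta\}$ interpolates $\{g_0\}$. Each $g^*$ takes its values in $F_g$, which is interpolated at $g$. Hence $\{h\in\mathcal G_0:\|h-g_0\|>\delta/2\}$ interpolates $\{g_0\}$. Take $\epsilon=0$, and let $\hat g_n$ be the first member of this class with $\|\hat g_n-g_0\|_n^2<1/n$. This contradicts weak consistency, so (c) holds. □

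REMARK 1: Proposition 1.1 uses separability only for the measurability of the suprema in Lemma 2.1 and the infimum in (2.6). It holds for any class for which these are measurable.

REMARK 2: Blocks of positive width cause overfitting. Suppose (C1) holds, $H(w>0)>0$, and the errors are nondegenerate normal and independent of $X$. Then almost surely every least squares sequence satisfies
$$\limsup\|Y-\hat g_n\|_n^2\le\mathbb E\rho^2(Y,F_{g_0}(X))<\mathbb E\epsilon^2,$$
and so $\liminf\|\hat g_n-g_0\|_n>0$. A criterion that entails consistency in the empirical norm therefore cannot cover these classes.

Entropy of $\mathcal G$ itself becomes necessary if the design may also be confined to subsets.

COROLLARY 2.1 *Let $\mathcal G$ be separable and satisfy (a). Suppose that whenever $H(D)>0$, least squares with design $H(\cdot\mid D)$ and $\epsilon=0$ is weakly consistent in $L^2(H(\cdot\mid D))$ at every $g_0\in\mathcal G$. Then $\mathcal G-g_0$ satisfies the local entropy condition for every $g_0\in\mathcal G$.*

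PROOF: By (C2), it suffices to show that $w=0$ almost everywhere for the system of Step 4. Fix $g\in\mathcal G_0$. If $w(x)>0$, then $F_g(x)$ contains a point other than $g(x)$, and hence a value $h(x)\ne g(x)$ with $h\in\mathcal G_0$. So if $H(w>0)>0$, the set $D=\{h\ne g,\ F_h=F_g\}$ has positive measure for some $h\in\mathcal G_0$. Since $F_h$ is interpolated at $h$, noiseless data from $g$ on $D$ can be fitted to within $1/n$ by estimators converging to $h$. This contradicts the assumption. □

## 3. Some applications

### 3.1. Uniformly square integrable classes

Let $\mathcal F=\{g/(1+\|g\|):g\in\mathcal G\}$. Write $(f)_C$ for $f$ truncated at $\pm C$, and $(\mathcal F)_C$ for the class of these truncations.

LEMMA 3.1 *Let $\mathcal G$ be separable. Suppose that $\mathcal F$ is uniformly square integrable and that $n^{-1}\log N_2(\delta,H_n,(\mathcal F)_C)\to0$ in probability for all $\delta,C>0$. Then the trivial system satisfies (C1)–(C3) for every $g_0\in\mathcal G$.*

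This recovers the theorem of VAN DE GEER (1986) for separable classes, with conditionally centred errors and any comparable design.

### 3.2. Convex classes and cones

If $\mathcal G$ is convex or a cone, each $Z(x)$ is an interval. The partition of Step 4 then consists either of points or of the whole interval. Theorem 1.2 takes the following form.

COROLLARY 3.1 *Let $\mathcal G$ be separable, and convex or a cone. Then (b) holds if and only if there is a Borel set $D$ such that (C1)–(C3) hold for every $g_0\in\mathcal G$ with*
$$F_g(x)=Z(x)\quad(x\in D),\qquad F_g(x)=\{g(x)\}\quad(x\notin D).$$

Here $g^*-g_0=(g-g_0)1_{D^c}$. On $D$ the class interpolates its entire range. Off $D$ it has small entropy, and its values there determine the whole function.

EXAMPLE: Let $\mathcal V$ be the set of continuous functions $v:[0,1]\to[0,1]$ with
$$\int_0^{1-h}|v(a+h)-v(a)|\,da\le\sqrt h\qquad(0<h<1),$$
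and write $V(a)=\int_0^av$. Let $H$ be uniform on $[0,2]$, and put
$$g_v(x)=v(x)\quad(0\le x\le1),\qquad g_v(x)=V(x-1)\quad(1<x\le2).$$
Half of the observations measure a rough signal, and the other half measure its integral.

LEMMA 3.2 *The class $\mathcal G=\{g_v:v\in\mathcal V\}$ is separable, convex and uniformly bounded, and it satisfies (b). However, $\mathcal G-g_0$ violates the local entropy condition for every $g_0\in\mathcal G$. In particular, the hypotheses of Lemma 3.1 fail.*

### 3.3. Two-phase regression

Without convexity, a class can be consistent although it overfits on every part of the design space. Let $H$ be uniform on $[0,1]^2$, let $\kappa>0$, and let $\mathcal G_\kappa$ consist of the functions
$$g_v(a,b)=v(a)+\kappa\,1\{b<V(a)\},\qquad v\in\mathcal V.$$

LEMMA 3.3 *The class $\mathcal G_\kappa$ is separable. It satisfies the equivalent statements (a)–(c) if and only if $\kappa\ge2$.*

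For $\kappa\ge2$ the blocks are $[0,1]$ and $[\kappa,\kappa+1]$, so $w=1$ on the whole square. At the threshold, the gap equals the width.

## References

[1] HAAS, M., D. HOLZMÜLLER, U. VON LUXBURG and I. STEINWART (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

[2] HAN, Q. and J.A. WELLNER (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47, 2286–2319.

[3] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[4] KUCHIBHOTLA, A.K. and R.K. PATRA (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* 50, 277–302.

[5] LEDOUX, M. and M. TALAGRAND (1991). *Probability in Banach Spaces.* Springer, Berlin.

[6] MCGOFF, K. and A.B. NOBEL (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* 48, 2031–2054.

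[7] MENDELSON, S. (2015). Learning without concentration. *J. ACM* 62, Article 21.

[8] POLLARD, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

[9] SHALEV-SHWARTZ, S., O. SHAMIR, N. SREBRO and K. SRIDHARAN (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* 11, 2635–2670.

[10] TALAGRAND, M. (1987). The Glivenko–Cantelli problem. *Ann. Probab.* 15, 837–870.

[11] VAN DE GEER, S.A. (1986). A new approach to least squares estimation, with applications. Report MS-R8602, CWI, Amsterdam. Journal version: *Ann. Statist.* 15 (1987), 587–602.

[12] VAN DE GEER, S. and M. WEGKAMP (1996). Consistency for the least squares estimator in nonparametric regression. *Ann. Statist.* 24, 2513–2523.

## Appendix

If (C3) fails for some $\delta$, then almost surely there are $g_n\in\mathcal G$ with
$$\|g_n-g_0\|>\delta,\qquad\max_{i\le n}|g_n^*(X_i)-g_0(X_i)|\to0. \tag{A.1}$$
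In each application we prove (C3) by excluding (A.1).

PROOF OF LEMMA 3.1: Condition (C1) is immediate. Write $g=\alpha f$ with $\alpha=1+\|g\|$.

A pointwise convergent sequence $g_j\to g$ in $\mathcal G$ has bounded norms. Otherwise, along a subsequence, $f_j\to0$ pointwise while $\|f_j\|\to1$, contrary to uniform square integrability. Such a sequence therefore converges in $L^2(H)$, and it follows that $\mathcal F$ is separable. We may thus use the uniform strong law for classes with an integrable envelope and $L^1(H_n)$-entropy $o_P(n)$ (POLLARD (1984), Theorem II.24). It applies to $\{(f)_C^2:f\in\mathcal F\}$ and to $\{|\alpha(f)_C-g_0|:f\in\mathcal F,\ 1\le\alpha\le M\}$.

Choose $C$ with $\|f-(f)_C\|\le1/8$ for all $f\in\mathcal F$. If $\|g\|\ge1$, then $\|(f)_C\|\ge3/8$. Almost surely, for large $n$, all such $g$ therefore have $\|f\|_n\ge1/4$. Hence $\alpha\le\max(2,4\|g\|_n)$ throughout $\mathcal G$. Given $R$, there is thus a constant $M$ such that, eventually, $\|g-g_0\|_n\le R$ implies $\alpha\le M$ and $\|g\|_n\le M$.

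For every $C$ we have $|g-\alpha(f)_C|\le g^2/C$. So these $g$ lie within $M^2/C$ of $\alpha(f)_C$, both in $L^1(H_n)$ and in $L^1(H)$. Taking $C$ large, covering $(\mathcal F)_C$ and discretizing $\alpha\in[1,M]$ proves (C2).

For a sequence as in (A.1), the same approximation and the uniform law give $\limsup\int|g_n-g_0|\,dH\le2M^2/C$ for every $C$. Since eventually $\alpha_n\le M$, uniform square integrability gives $\|g_n-g_0\|\to0$, a contradiction. □

The two examples rest on the following properties of $\mathcal V$.

(V1) *Given $v_0\in\mathcal V$, distinct $a_1,\dots,a_n\in(0,1)$ and $t_1,\dots,t_n\in[0,1]$, there are $v\in\mathcal V$ arbitrarily close to $v_0$ in $L^2$ with $v(a_i)=t_i$ for all $i$.*

To see this, let $\tau_i$ be tent functions of height one centred at $a_i$, with disjoint supports of length $r$. Put
$$v=\Big(1-\sum_i\tau_i\Big)(1-\eta)v_0+\sum_it_i\tau_i.$$
Then
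$$\int_0^{1-h}|v(a+h)-v(a)|\,da\le(1-\eta)\sqrt h+n\min(2h,r)\le\big(1-\eta+n\sqrt{2r}\big)\sqrt h.$$
Choose $\eta$ small and then $r$ small.

(V2) *If $v_n,v_0\in\mathcal V$ and $V_n\to V_0$ uniformly, then $v_n\to v_0$ in $L^2$.*

Indeed, $\mathcal V$ is relatively compact in $L^1$ by the Kolmogorov–Riesz theorem. Being uniformly bounded, it is also relatively compact in $L^2$. Every limit point of $(v_n)$ has primitive $V_0$.

PROOF OF LEMMA 3.2: The class is convex, bounded by one, and separable in the supremum norm. Apply Corollary 3.1 with $D=[0,1]$, on which $Z(x)=[0,1]$. Condition (C1) follows from (V1), since $L^2$-closeness of $v$ to $v_0$ implies uniform closeness of $V$ to $V_0$.

The primitives $V$ are bounded and $1$-Lipschitz, so they form a totally bounded set in the supremum norm. This gives (C2). The design sequence is almost surely dense, so (A.1) would force $V_n\to V_0$ uniformly. By (V2), $\|g_n-g_0\|\to0$, a contradiction. This proves (C3).

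Finally, $\mathcal G-g_0$ interpolates $F_{g_0}-g_0$, which is an interval of length one on $D$. By Lemma 2.3, it violates (1.3). □

PROOF OF LEMMA 3.3: Consider the functions $(u-\eta)^+$, where $u$ runs through a countable uniformly dense subset of $\mathcal V$ and $\eta>0$ is rational. They belong to $\mathcal V$ and approximate each $v\in\mathcal V$ uniformly from below. The indicators $\chi_v=1\{b<V(a)\}$ then converge pointwise as well. So $\mathcal G_\kappa$ is separable.

Fix $v$. Almost surely the design points have distinct first coordinates, and none lies on the graph of $V$. By (V1), $\mathcal G_\kappa$ therefore interpolates the field $[0,1]+\kappa\chi_v$.

Let $\kappa\ge2$. These fields form a block system satisfying (C1), and
$$|\chi_v-\chi_{v'}|\le|g_v^*-g_{v'}^*|\le(\kappa+1)|\chi_v-\chi_{v'}|.$$
Take a finite uniform $\eta$-net of the primitives. If $V$ is within $\eta$ of the net element $V'$, then $\chi_v$ and $\chi_{v'}$ differ only on the band $\{|b-V'(a)|\le\eta\}$. The empirical measure of each of these finitely many bands tends to at most $2\eta$. This proves (C2).

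Under (A.1), for large $n$ the indicators $\chi_{v_n}$ and $\chi_{v_0}$ agree at the first $n$ design points. Any uniform limit point of $(V_n)$ must then be $V_0$, since otherwise the open region between the two graphs would contain a design point. So $V_n\to V_0$ uniformly, and (V2) gives $\|g_n-g_0\|\to0$, a contradiction. This proves (C3).

Now let $0<\kappa<2$, and suppose (a) holds. Take the block system of Step 4, and apply (2.8) to the fields above with $v\equiv0$ and $v\equiv1$. For almost every $(a,b)$ with $b<a$, we have $Z(a,b)=[0,1]\cup[\kappa,\kappa+1]$, and each of these two intervals lies in a block. They have length one and are less than one apart, so by (1.5) they lie in the same block. For almost every $(a,b)$ with $b\ge a$, the set $Z(a,b)=[0,1]$ is a single block too.

Hence $g^*=g_0$ outside a fixed null set for every $g\in\mathcal G_\kappa$. So (C3) fails for small $\delta$, contradicting Step 5. □
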